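# When the moment filter breaks down on linear Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment filter of Zhao and Sarmavuori can run only while its Gram matrices are positive definite, and their convergence result assumes that this is always so. We decide when the assumption holds for fully observed linear Gaussian models with an invertible transition matrix and nondegenerate noises. For any order $N\ge2$ and independent initial coordinates, the filter almost surely runs forever if and only if the model splits into scalar models. If the model is stable and does not split, the filter breaks down with probability one, in exact arithmetic. For a Gaussian initial law, the first update almost surely succeeds at every order exactly when the predicted precision matrix is tridiagonal and neighbouring correlations have modulus at most $\rho_*=0.09077\ldots$. We also give classes of models in which, whatever is observed, the first update fails at all large orders.

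## 1. Introduction

We consider the filtering problem for the model

$$
X_k=FX_{k-1}+W_k,\qquad Y_k=HX_k+V_k,\tag{1}
$$

where $X_k\in\mathbb R^d$ and $d\ge2$. The noises $W_k\sim\mathcal N(0,Q)$ and $V_k\sim\mathcal N(0,R)$ have positive definite covariances and are independent of each other and of $X_0$. The initial state has a density and finite moments of all orders. The Kalman filter solves this problem when $X_0$ is Gaussian, so (1) is a basic test for any general method.

Zhao and Sarmavuori [1] proposed a filter that stores all moments of degree at most $2N-1$ and evaluates Bayes' rule by a quadrature generated from them. For $d\ge2$ the quadrature can have negative weights. Their convergence result [1, Prop. 10] assumes that the Gram matrices of the computed moments are positive definite at every order and time [1, Assumption 9]. They leave open which systems satisfy this assumption, and whether the error stays bounded in time. In their two-dimensional experiment, positive definiteness is lost in 909 of 10,000 runs for $N=5$, and in 4,746 runs for $N=7$.

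### 1.1. Contributions

Let $\tau_N$ be the first time at which the update is undefined or returns a Gram matrix that is not positive definite. Put $J=H^{\mathsf T}R^{-1}H$. The model is *fully observed* if $J$ is positive definite. It is *decoupled* if $Q$ and $J$ are diagonal and $F$ has exactly one nonzero entry in each row and column. A decoupled model consists of scalar models whose labels may be permuted at each step.

1. **Fixed order (Theorem 10).** Let $N\ge2$, let $F$ be invertible, and let the model be fully observed. If it is decoupled and $X_0$ has independent coordinates, then $\tau_N=\infty$. If it is not decoupled, then $\mathbb P(\tau_N\le3)>0$. If it is not decoupled and $F$ is stable, then $\tau_N<\infty$ almost surely, however weak the coupling.

2. **A sharp threshold (Theorem 11).** Let $X_0$ be Gaussian and the model fully observed. Let $\rho_*=0.09077\ldots$ be the root in $(0,1)$ of
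$$
\log\rho+2\,\frac{1+\rho}{1-\rho}=0.\tag{2}
$$
Then $\mathbb P(\tau_N=1)=0$ for all $N$ exactly when $X_1$ has a tridiagonal precision matrix and its neighbouring correlations have modulus at most $\rho_*$.

3. **Failure on every path (Theorem 12).** For three classes of models with Gaussian $X_0$, every value of $Y_1$ gives $\tau_N=1$ for all large $N$. For example, this happens when $H=I$, the precision matrix of $X_1$ is not tridiagonal, and each measurement noise variance is below the corresponding variance of $X_1$. It also happens for some two-dimensional models with one observed coordinate.

Thus, among fully observed models (1) with invertible $F$, the convergence result of [1] applies only to decoupled models. In the coupled stable case there can be no time-uniform error bound, because the recursion stops.

### 1.2. Structure

Section 2 computes the quadrature for Gaussian moments. Section 3 treats the filter at a fixed order, and Section 4 treats the first update at high orders. Conclusions are in Section 5 and related works in Section 6.

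## 2. Quadrature with Gaussian moments

Throughout, $N\ge2$, and $\mathcal P_n$ denotes the real polynomials of degree at most $n$. We regard a collection of moments as a linear functional $L$ on $\mathcal P_{2N-1}$ with $L(1)=1$, and we write $\mu(f)=\int f\,d\mu$ for measures. We call $L$ *valid* if $\langle p,q\rangle=L(pq)$ is an inner product on $\mathcal P_{N-1}$.

For valid $L$, define symmetric operators $A_j$ on $\mathcal P_{N-1}$ by $\langle A_jp,q\rangle=L(x_jpq)$. Let $E_j(\lambda)$ be their spectral projections. The quadrature of [1, Algorithm 1] is the signed measure

$$
\nu_L=\sum_{\lambda}\langle1,E_1(\lambda_1)\cdots E_d(\lambda_d)1\rangle\,\delta_\lambda .\tag{3}
$$

We have $A_jp=x_jp$ for $p\in\mathcal P_{N-2}$. Splitting a product of at most $2N-1$ operators in the middle gives $\nu_L=L$ on $\mathcal P_{2N-1}$, as in [1, Lemma 2]. Likewise,

$$
\langle\psi(A_j)1,\phi\rangle=L(\psi(x_j)\phi)\qquad(\deg\psi\le N,\ \phi\in\mathcal P_{N-1}).\tag{4}
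$$

The construction commutes with translations and with nonzero scalings of the coordinates. By Taylor expansion, $\nu_L(f)$ is jointly continuous in $L$ and the entire function $f$. If $L$ comes from a product measure, then $\nu_L$ is the product of the $N$-point Gauss rules of its marginals, because $A_j$ changes only the $j$th index of the tensor basis.

### 2.1. Hermite polynomials

Let $h_n$ be the orthonormal polynomials of $\mathcal N(0,1)$, so that $xh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$. Let $T_n$ be the $n\times n$ Jacobi matrix and $G_n$ the $n$-point Gauss rule. The nodes $\xi_1<\dots<\xi_N$ and weights $w_a$ of $G_N$ satisfy

$$
|\xi_a|<2\sqrt N,\qquad \sqrt{Nw_a}\,h_{N-1}(\xi_a)=(-1)^{N-a}.\tag{5}
$$

We use the following classical facts [2, Chaps. 3, 5 and Sec. 8.22].

- For $|\rho|<1$, Mehler's formula reads
$$
M_\rho(x,y):=\sum_{n\ge0}\rho^nh_n(x)h_n(y)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}.
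$$
- With $c_0=(2/\pi)^{1/4}$, locally uniformly in $x$,
$$
n^{1/4}e^{-x^2/4}h_n(x)=c_0\cos(\sqrt n\,x-n\pi/2)+o(1).\tag{6}
$$
The left side is uniformly bounded for $|x|\le\sqrt n$.
- Each subinterval of $(-1,1)$ contains a positive limiting proportion of the points $\xi_a/(2\sqrt N)$.
- $G_N$ does not overestimate any moment of $\mathcal N(0,1)$.

The last fact gives $w_ae^{\xi_a^2}\le G_N(e^{|\xi_a|x})\le e^{\xi_a^2/2}$. Together with (5) and Indritz's inequality $|h_n(x)|\le e^{x^2/4}$ [3], this yields

$$
e^{\xi_a^2/2}\le 1/w_a\le Ne^{\xi_a^2/2}.\tag{7}
$$

### 2.2. The weights

Let $\gamma=\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. Fix a coordinate $j$. The linear forms $z_i=x_i-\Sigma_{ij}x_j$, $i\ne j$, are independent of $x_j$. Let $\mathcal H_a$ be the polynomials of degree $a$ in these forms that are orthogonal to all lower degrees. Then

$$
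\mathcal P_{N-1}=\bigoplus_{a=0}^{N-1}\mathcal P_{N-1-a}(x_j)\otimes\mathcal H_a,\qquad A_j=\bigoplus_{a=0}^{N-1}T_{N-a}\otimes I.\tag{8}
$$

We call $j$ *bypassed* if $\gamma(z_iz_l)\neq0$ for some $i<j<l$, that is, if $x_i$ and $x_l$ are conditionally correlated given $x_j$. No coordinate is bypassed exactly when $x_1,\dots,x_d$ form a Markov chain, or equivalently when $\Sigma^{-1}$ is tridiagonal.

Write $K_\rho(x,y)=\sum_{n<N}\rho^nh_n(x)h_n(y)$ and $D_\rho=\operatorname{diag}(1,\rho,\dots,\rho^{N-1})$. Let $\Lambda g$ be the polynomial of degree less than $N$ that interpolates $g$ at the $\xi_a$.

**Lemma 1.**

(a) *For $i\ne j$, the $(x_i,x_j)$-marginal of $\nu_\gamma$ is carried by the points $(\xi_a,\xi_b)$, with masses $w_aw_bK_{\Sigma_{ij}}(\xi_a,\xi_b)$.*

(b) *For any function $g$,*
$$
\begin{aligned}
\nu_\gamma(g(x_j)z_i^2)&=\gamma(z_i^2)\,G_N(g)&&(i\ne j),\\
\nu_\gamma(g(x_j)z_iz_l)&=\gamma(z_iz_l)\,G_{N-1}(g)&&(i<j<l).
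\end{aligned}
$$

(c) *If $\Sigma^{-1}$ is tridiagonal, then $\nu_\gamma$ is carried by the points $(\xi_{a_1},\dots,\xi_{a_d})$, with masses $\prod_jw_{a_j}\prod_{j<d}K_{\Sigma_{j,j+1}}(\xi_{a_j},\xi_{a_{j+1}})$.*

*Proof.* Let $\Pi_j$ be conditional expectation given $x_j$. It projects onto the block $a=0$ of (8), and $\Pi_jh_n(x_i)=\Sigma_{ij}^nh_n(x_j)$. Moreover,
$$
g(A_j)1=(\Lambda g)(x_j)=\sum_{n<N}G_N(gh_n)h_n(x_j).
$$
This proves (a).

For $m\le2$, equation (4) and the exactness of $G_N$ give
$$
\nu_\gamma(g(x_j)x_i^m)=\gamma\bigl(x_i^m\,\Lambda g(x_j)\bigr)=G_N(g\,\Pi_jx_i^m).
$$
Expanding $z_i^2$ gives the first identity in (b). The left side of the second identity equals $\langle z_i,g(A_j)z_l\rangle$, which is read off from the block $a=1$.

For (c), let $v_j=g_j(A_j)\cdots g_d(A_d)1$. By (8), $v_j$ depends only on $x_j,\dots,x_d$. The Markov property gives $\Pi_jv_j=g_j(A_j)\Pi_j\Pi_{j+1}v_{j+1}$. Hence $\langle1,v_1\rangle$ is the top left entry of
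$$
g_1(T_N)D_{\Sigma_{12}}\,g_2(T_N)\cdots D_{\Sigma_{d-1,d}}\,g_d(T_N).
$$
The unit eigenvectors of $T_N$ are $\sqrt{w_a}\,(h_n(\xi_a))_{n<N}$, and (c) follows. ∎

The constant (2) governs the sign of $K_\rho$ at the nodes.

**Lemma 2.** *If $|\rho|\le\rho_*$, then $K_\rho(\xi_a,\xi_b)>0$ for all $N,a,b$. If $\rho_*<\rho<1$, then for all large $N$ one of $K_\rho(\xi_N,\xi_1)$ and $K_\rho(\xi_{N-1},\xi_1)$ is negative.*

*Proof.* Since $K_{-\rho}(x,y)=K_\rho(x,-y)$, assume $\rho\ge0$. Put $x=\xi_a$, $y=\xi_b$, $u=(h_n(x))_{n<N}$, $v=(h_n(y))_{n<N}$ and $D=D_\rho$. Then $K=K_\rho(x,y)=u^{\mathsf T}Dv$.

Write $T_N=S+S^{\mathsf T}$, where $Se_n=\sqrt n\,e_{n-1}$. With a prime denoting $\partial_\rho$,
$$
SD=\rho DS,\qquad S^{\mathsf T}DS=D',\qquad SS^{\mathsf T}=S^{\mathsf T}S+I-Ne_{N-1}e_{N-1}^{\mathsf T}.
$$
Let $\alpha=u^{\mathsf T}DSv$ and $\beta=u^{\mathsf T}S^{\mathsf T}Dv$. From $T_Nu=xu$ and $T_Nv=yv$ we get
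$$
\begin{aligned}
xK&=\rho\alpha+\beta,& x\alpha&=\rho\,u^{\mathsf T}DS^2v+K',\\
yK&=\alpha+\rho\beta,& y\alpha&=u^{\mathsf T}DS^2v+\rho K'+K-N\rho^{N-1}u_{N-1}v_{N-1}.
\end{aligned}
$$
Elimination gives
$$
(1-\rho^2)K'=\Bigl[\rho+\frac{(x-\rho y)(y-\rho x)}{1-\rho^2}\Bigr]K-N\rho^Nh_{N-1}(x)h_{N-1}(y).
$$
The homogeneous equation is solved by $M_\rho(x,y)$. Integrating, and using (5) and (7), we obtain

$$
\frac{K_\rho(x,y)}{M_\rho(x,y)}=1-(-1)^{a+b}c_{ab}\int_0^\rho\frac{t^Ne^{\Omega_t}}{\sqrt{1-t^2}}\,dt,\tag{9}
$$

where $1\le c_{ab}\le N$ and
$$
\Omega_t=\frac{(1+t^2)(x^2+y^2)-4txy}{4(1-t^2)}\le2N\,\frac{1+t}{1-t}.
$$

If $\rho\le\rho_*$, then $e^{\Omega_t}\le\rho_*^{-N}$. The last term of (9) then has modulus at most $\rho_*/\sqrt{1-\rho_*^2}<1$.

If $\rho>\rho_*$, take $b=1$ and the odd $a\in\{N-1,N\}$. Then $\Omega_t/N\to2(1+t)/(1-t)$ uniformly on $[0,\rho]$. The integrand grows exponentially for $t>\rho_*$, so the right side of (9) tends to $-\infty$. ∎

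## 3. Filtering at a fixed order

Up to a positive factor, the likelihood of $Y_k$ is $\ell_{\theta_k}$, where
$$
\ell_\theta(x)=\exp(\theta^{\mathsf T}x-x^{\mathsf T}Jx/2),\qquad\theta_k=H^{\mathsf T}R^{-1}Y_k.
$$
Put $Z_L(\theta)=\nu_L(\ell_\theta)$, and define the prediction and the update by
$$
(\mathsf P\pi)(f)=\pi\bigl(x\mapsto\mathbb Ef(Fx+W_1)\bigr),\qquad \mathsf U(L,\theta)(f)=\nu_L(f\ell_\theta)/Z_L(\theta).
$$
The quadrature in the prediction step of [1, Algorithm 2] is exact for (1), because its integrands lie in $\mathcal P_{2N-1}$. The filter is therefore
$$
L_k=\mathsf P\pi_{k-1},\qquad\pi_k=\mathsf U(L_k,\theta_k),
$$
started from the moments $\pi_0$ of $X_0$. The time $\tau_N$ is the first $k$ for which $\pi_k$ is undefined or not valid. The prediction itself never causes a breakdown.

**Lemma 3.** *Suppose that $\pi(1)=1$ and $\pi(p^2)\ge0$ on $\mathcal P_{N-1}$. Then $\mathsf P\pi$ is valid. Its Gram determinant, in monomials with any centre, is bounded below by a positive constant depending only on $Q$ and $N$.*

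*Proof.* Let $p$ have degree $n<N$. Expand $p(Fx+w)=\sum_\alpha c_\alpha(x)\psi_\alpha(w)$ in graded orthonormal polynomials of $\mathcal N(0,Q)$. The $c_\alpha$ with $|\alpha|=n$ are constants, and they determine the leading homogeneous part $p_n$ of $p$. Hence $(\mathsf P\pi)(p^2)=\sum_\alpha\pi(c_\alpha^2)\ge c\|p_n\|^2$ in the coefficient norm. This bounds every Cholesky pivot from below in a graded monomial basis. ∎

### 3.1. Moments that survive every measurement

In this section $J$ is positive definite. We call a valid $L$ *safe* if the quadratic form $p\mapsto\nu_L(p^2\ell_\theta)$ on $\mathcal P_{N-1}$ is indefinite for no $\theta\in\mathbb R^d$. An indefinite form causes a breakdown regardless of the sign of $Z_L(\theta)$. The safe functionals form a translation-invariant and relatively closed subset of the valid ones.

**Lemma 4.** *If $L$ is safe, then $Z_L>0$ and $\nu_L(p^2\ell_\theta)\ge0$ for all $\theta$ and all $p\in\mathcal P_{N-1}$. In particular, $(p^2\nu_L)*\mathcal N(0,J^{-1})$ is a nonnegative measure.*

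*Proof.* For a finitely supported $\mu$, the density of $\mu*\mathcal N(0,J^{-1})$ at $y$ is a positive multiple of $\mu(\ell_{Jy})$. Since $\nu_L$ has mass one, $Z_L$ is positive somewhere.

Semidefiniteness on affine polynomials gives $(Z')^2\le ZZ''$ for the restriction $Z$ of $Z_L$ to any line. Near a zero of finite order, $Z(s)\sim cs^m$ gives $ZZ''-(Z')^2\sim-mc^2s^{2m-2}<0$. Thus $Z_L$ has no real zero, and the claims follow. ∎

Now let $\gamma$ and $j$ be as in Section 2.2. By (8) and interlacing, the largest eigenvalue of $A_j$ is simple. The next is the largest zero $\zeta$ of $h_{N-1}$, with the $(d-1)$-dimensional eigenspace
$$
\{q(x_j)z:z\in\mathcal H_1\},\qquad q=\sum_{n=0}^{N-2}h_n(\zeta)h_n .
$$
All the coefficients $h_n(\zeta)$ are positive. For $L$ near $\gamma$, we call the $d-1$ eigenvalues of $A_j$ near $\zeta$ the *second cluster*. Safety forces the quadrature to vanish there.

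**Lemma 5.** *If $L$ is safe and sufficiently close to $\gamma$, then $\nu_L$ vanishes on the hyperplane $\{x_j=\lambda\}$ for every $\lambda$ in the second cluster. In particular, $E_j(\lambda)1=0$.*

*Proof.* Suppose that this fails along a sequence of safe $L\to\gamma$. Let $\lambda^*$ be the largest eigenvalue of $A_j$. Let $\lambda<\lambda^*$ be the largest number for which the restriction $\mu$ of $\nu_L$ to $\{x_j=\lambda\}$ is nonzero. Then $\lambda$ lies in the second cluster. For every $\theta$,
$$
(\lambda-\lambda^*)^2\mu(\ell_\theta)=\lim_{t\to\infty}e^{-t\lambda}\,\nu_L\bigl((x_j-\lambda^*)^2\ell_{\theta+te_j}\bigr)\ge0.
$$
Hence $\mu*\mathcal N(0,J^{-1})$ is a nonnegative, nonzero measure. So $\mu(1)>0$, and the Cauchy–Schwarz inequality gives
$$
\mu(x_i)^2\le\mu(1)\bigl(\mu(x_i^2)+(J^{-1})_{ii}\,\mu(1)\bigr).
$$

Write $E_j(\lambda)1=\eta\phi$ with $\|\phi\|=1$. By (3), $\mu(1)=\eta^2$, and $\mu(x_i^m)=\eta\langle A_i^m1,\phi\rangle$ for $i\ne j$. Dividing by $\eta^2$ gives
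$$
\langle x_i,\phi\rangle^2\le\eta\langle A_i^21,\phi\rangle+(J^{-1})_{ii}\,\eta^2 .
$$
Along a subsequence, $\phi\to q(x_j)z$ with $0\ne z\in\mathcal H_1$, and then $\eta=\langle1,\phi\rangle\to0$. In the limit, $0=\gamma(x_iq(x_j)z)=\gamma(z_iz)$ for all $i\neq j$. This forces $z=0$, a contradiction. ∎

This restricts the directions from which safe functionals can approach a Gaussian.

**Lemma 6.** *Let $\gamma=\mathcal N(0,\Sigma)$ and $\gamma_u=\mathcal N(u,\Sigma)$, where $\Sigma$ is positive definite and $u\ne0$. Suppose that safe functionals $L_n\to\gamma$ satisfy*
$$
L_n=L_n^0+\epsilon_n(\gamma_u+o(1)),\qquad0\ne\epsilon_n\to0,
$$
*where each $L_n^0$ is a multiple of $\gamma$ or a positive product measure. Then, for some $j$, both $u$ and $\Sigma e_j$ are multiples of $e_j$.*

*Proof.* Take any $j$ with $u_j\ne0$. Rescale so that $\Sigma$ has unit diagonal and $u_j>0$. Let $\psi_n\to h_N$ be the orthogonal polynomial of degree $N$ for the $j$th marginal of $L_n^0$. Under $L_n^0$, conditioning on $x_j$ does not raise the degree of a polynomial. Hence $L_n^0(\psi_n(x_j)\phi)=0$ for all $\phi\in\mathcal P_{N-1}$.

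Fix $z\in\mathcal H_1$. Let $\phi_n$ be the spectral projection of $q(x_j)z$ onto the second cluster for $L_n$, so that $\phi_n\to q(x_j)z$. By (4) and Lemma 5,
$$
L_n(\psi_n(x_j)\phi_n)=\langle\psi_n(A_j)1,\phi_n\rangle=0 .
$$
Subtract the identity for $L_n^0$, divide by $\epsilon_n$, and pass to the limit. With $\xi\sim\mathcal N(0,1)$, this gives
$$
0=\gamma_u\bigl(h_N(x_j)q(x_j)z\bigr)=z(u)\,\mathbb E\bigl[(h_Nq)(\xi+u_j)\bigr].
$$
Products of Hermite polynomials have nonnegative Hermite coefficients, and $\mathbb Eh_m(\xi+u_j)=u_j^m/\sqrt{m!}>0$. So the expectation is positive, and $z(u)=0$ for every $z\in\mathcal H_1$. This says that $u$ is a multiple of $\Sigma e_j$. The columns of $\Sigma$ are linearly independent, so only one $j$ can have $u_j\ne0$. ∎

### 3.2. Breakdown analysis

**Assumption 7.** The matrix $F$ is invertible, and $J$ is positive definite.

Put $\Phi(L,\theta)=\mathsf P\mathsf U(L,\theta)$. This is valid whenever $L$ is safe, by Lemmas 3 and 4. Let $\mathcal S_1$ be the set of safe functionals, and let
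$$
\mathcal S_{m+1}=\{L\in\mathcal S_1:\Phi(L,\theta)\in\mathcal S_m\text{ for all }\theta\}.
$$
These sets decrease. By induction, they are translation invariant and relatively closed among valid functionals.

**Lemma 8.** *Under Assumption 7, if $\mathcal S_3$ is nonempty, then the model is decoupled.*

*Proof.* Put $\gamma=\mathcal N(0,Q)$. Let $L\in\mathcal S_{m+1}$. The convex hull of the support of $\nu_L$ is a full-dimensional polytope, since $\nu_L(p^2)>0$ for every nonzero affine $p$.

Let $\mu$ be the restriction of $\nu_L$ to a face exposed by a vector $n$. If $\mu(\ell_\theta)\neq0$, then $\mathsf U(L,\theta+sn)\to\ell_\theta\mu/\mu(\ell_\theta)$ as $s\to\infty$. By Lemma 3 and closedness,

$$
\mathsf P\bigl(\ell_\theta\mu/\mu(\ell_\theta)\bigr)\in\mathcal S_m.\tag{10}
$$

*The matrix $Q$.* Take an edge of the polytope and translate one endpoint to the origin. Let $v\ne0$ be the nearest other support point on this edge. For $\theta=-tv$ and $t\to\infty$, the functional (10) is
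$$
c_t\gamma+\epsilon_t(\gamma_{Fv}+o(1)),\qquad c_t\to1,\quad0\ne\epsilon_t\to0.
$$
By Lemma 6, $F$ maps the direction of the edge to an axis $\mathbb Re_j$ for which $Qe_j\in\mathbb Re_j$. The edge directions span $\mathbb R^d$ and $F$ is invertible, so every $j$ occurs. Thus $Q$ is diagonal.

*The matrix $F$.* Starting from $L\in\mathcal S_3$, the same limit shows that $\gamma\in\mathcal S_2$. Since $Q$ is diagonal, $\nu_\gamma$ is a product rule and its polytope is a box. The edge argument, applied to this box, shows that $F$ maps axes to axes.

*The matrix $J$.* Suppose that $J_{il}\ne0$ for some $i\ne l$. Take a two-dimensional face of the box parallel to $e_i$ and $e_l$. Translate its lowest corner to the origin, and let $v$ be the grid point diagonally adjacent to that corner. For $\theta=-t(e_i+e_l)$, write
$$
\ell_\theta\mu/\mu(\ell_\theta)=e^{-J_{il}x_ix_l}\mu_t^0 ,
$$
where $\mu_t^0$ is a positive product measure. The exponential equals one exactly where $x_ix_l=0$. As $t\to\infty$, this measure therefore tends to $\delta_0$ and has the form $\mu_t^0+\epsilon_t(\delta_v+o(1))$ with $0\ne\epsilon_t\to0$.

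By the first two steps, $\mathsf P\mu_t^0$ is a product measure and $Fv$ has two nonzero coordinates. This contradicts (10) and Lemma 6. ∎

To obtain probability one, we must show that the moments do not escape to infinity. Signed weights give no direct bound, so we use a property of exponential sums.

**Lemma 9.** *For all $n_0,m\ge1$ there is a constant $C$ with the following property. Let $Z(s)=\sum_{i=1}^{n_0}c_ie^{\lambda_is}\not\equiv0$ have real coefficients and exponents, and let $t>0$. For all real $s$ outside a set of measure at most $C/t$, there is an $i$ such that*
$$
|(\partial_s-\lambda_i)^nZ(s)|\le t^n|Z(s)|\qquad(1\le n\le m).
$$

*Proof.* Call such a point *$t$-good*. We first show that, for some $t_0$, every $Z$ has a $t_0$-good point in $[0,1]$. Otherwise, take sums $Z_r$ with no $r$-good point there. We pass to subsequences freely.

We may assume that the exponents are distinct, the coefficients are nonzero, and each difference of exponents converges in $[-\infty,\infty]$. Group the exponents whose differences stay bounded, and write
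$$
Z_r(s)=\sum_g e^{\alpha_{r,g}+\beta_{r,g}s}f_{r,g}(s),
$$
where $\beta_{r,g}$ is an exponent in group $g$. Each $f_{r,g}$ solves a monic linear differential equation with convergent constant coefficients. Choose $\alpha_{r,g}$ so that its initial data at zero have norm one. Then $f_{r,g}$ converges, with all derivatives, to a nonzero entire function $f_g$.

Any two of the affine functions $\alpha_{r,g}+\beta_{r,g}s$ cross at one point, and we may assume that these points converge in $[-\infty,\infty]$. Choose $s\in[0,1]$ that is neither such a limit nor a zero of any $f_g$. At $s$, the affine function of one group $g_0$ exceeds that of each other group $g$ by at least $c|\beta_{r,g}-\beta_{r,g_0}|\to\infty$. Consequently,
$$
\frac{(\partial_s-\beta_{r,g_0})^nZ_r(s)}{Z_r(s)}\longrightarrow\frac{f_{g_0}^{(n)}(s)}{f_{g_0}(s)}.
$$
So $s$ is $r$-good for large $r$, a contradiction.

By an affine change of variable, every closed interval of length $t_0/t$ contains a $t$-good point. Goodness is determined by the signs of the $2n_0m$ functions $(\partial_s-\lambda_i)^nZ\pm t^nZ$. Each of them vanishes identically or has fewer than $n_0$ real zeros. Up to finitely many points, the bad set thus consists of at most $2n_0^2m$ intervals, each of length at most $t_0/t$. ∎

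**Theorem 10.** *Suppose that Assumption 7 holds, and fix $N\ge2$.*

(a) *If the model is decoupled and $X_0$ has independent coordinates, then $\tau_N=\infty$.*

(b) *If the model is not decoupled, then $\mathbb P(\tau_N\le3)>0$.*

(c) *If the model is not decoupled and $F$ has spectral radius less than one, then $\tau_N<\infty$ almost surely.*

*Proof.* (a) By induction, each $L_k$ is a product measure and each $\pi_k$ is a product of positive measures with $N$ atoms. Such a $\pi_k$ is valid.

(b) By Lemma 8, $\mathcal S_3$ is empty. So for every valid $L^1$ there are $m\le3$ and $\theta^1,\dots,\theta^m$ such that, with $L^{i+1}=\Phi(L^i,\theta^i)$, the functionals $L^1,\dots,L^{m-1}$ are safe and the form for $(L^m,\theta^m)$ is indefinite. By continuity, all nearby data $(L^1,\theta^1,\dots,\theta^m)$ cause a breakdown at step $m$ or earlier.

Let $\mathcal F_k=\sigma(X_{0:k},Y_{1:k})$. Given $\mathcal F_k$, the vector $(\theta_{k+1},\theta_{k+2},\theta_{k+3})$ is Gaussian, with a fixed positive definite covariance and a mean linear in $X_k$. Let $\mathcal K$ be a compact set of pairs consisting of a valid functional and a state. A finite cover of $\mathcal K$ gives $\delta_{\mathcal K}>0$ such that

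$$
\mathbb P(\tau_N\le k+3\mid\mathcal F_k)\ge\delta_{\mathcal K}\quad\text{on }\{\tau_N>k,\ (L_{k+1},X_k)\in\mathcal K\}.\tag{11}
$$

Taking $k=0$ proves (b).

(c) Fix a finite set $\mathcal D$ of unit vectors containing $e_1,\dots,e_d$, such that the powers $(v^{\mathsf T}x)^n$, $v\in\mathcal D$, span the homogeneous polynomials of each degree $n<2N$. On $\{\tau_N>k\}$, let $\omega_k$ be the least $t\ge1$ such that, for each $v\in\mathcal D$, some node $\lambda$ of $\nu_{L_k}$ satisfies
$$
\bigl|\pi_k\bigl((v^{\mathsf T}(x-\lambda))^n\bigr)\bigr|\le t^n\qquad(1\le n<2N).
$$
Put $\omega_k=1$ on $\{\tau_N\le k\}$.

The quantity inside the modulus equals $(\partial_v-v^{\mathsf T}\lambda)^nZ_{L_k}/Z_{L_k}$ at $\theta_k$. Along any line, $Z_{L_k}$ is an exponential sum with at most $(\dim\mathcal P_{N-1})^d$ terms. Given $\mathcal F_{k-1}$ and the part of $\theta_k$ orthogonal to $v$, the variable $v^{\mathsf T}\theta_k$ is Gaussian with a fixed positive variance. If $Z_{L_k}$ vanishes on the whole line, then $\tau_N\le k$. Lemma 9 therefore gives, uniformly in $k\ge1$,

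$$
\mathbb P(\omega_k>t)\le C/t.\tag{12}
$$

Let $m_k$ be the mean of $\pi_k$. On $\{\tau_N>k\}$ we have $|\pi_k((v^{\mathsf T}(x-m_k))^n)|\le(2\omega_k)^n$ for $v\in\mathcal D$. So the central moments of $\pi_k$ and of $L_{k+1}$ are bounded by $C\omega_k^{2N-1}$.

By Lemma 3 and Cramer's rule, the operators $A_j-(Fm_k)_j$ of $L_{k+1}$ have eigenvalues of modulus at most $C\omega_k^\kappa$, for a fixed $\kappa\ge1$. Each coordinate of $m_{k+1}$ is within $\omega_{k+1}$ of the same coordinate of a node. Hence
$$
|m_{k+1}-Fm_k|\le C(\omega_k^\kappa+\omega_{k+1})\quad\text{on }\{\tau_N>k+1\},
$$
and likewise $|m_1|\le C\omega_1$ on $\{\tau_N>1\}$. With $\beta=1/(2\kappa)$, the subadditivity of $x^\beta$ and (12) give
$$
\sup_{k\ge1}\mathbb E\bigl[|m_k|^\beta;\ \tau_N>k\bigr]\le C\sum_{n\ge0}\|F^n\|^\beta<\infty.
$$

The states $X_k$ are tight as well. Bounded moments, together with the determinant bound of Lemma 3, confine $L_{k+1}$ to a compact set of valid functionals. So for every $\varepsilon>0$ there is a compact $\mathcal K$ with
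$$
\mathbb P\bigl(\tau_N>k,\ (L_{k+1},X_k)\notin\mathcal K\bigr)\le\varepsilon\qquad(k\ge1).
$$
By (11),
$$
\mathbb P(k<\tau_N\le k+3)\ge\delta_{\mathcal K}\bigl(\mathbb P(\tau_N>k)-\varepsilon\bigr).
$$
The left side tends to zero as $k\to\infty$. Thus $\mathbb P(\tau_N=\infty)\le\varepsilon$ for every $\varepsilon>0$. ∎

The proof uses rare measurements and gives no useful estimate of $\tau_N$. One might hope that $\tau_N\to\infty$ with $N$, which would keep the filter defined on finite horizons. The next section shows that this also fails in general.

## 4. The first update at high orders

In this section $X_0$ is Gaussian and $F$ is arbitrary. Then $L_1$ consists of the exact moments of the Gaussian vector $X_1$, whose covariance we denote by $\Sigma$. In the proofs we centre and rescale, so that $L_1=\gamma$ as in Section 2.2.

**Theorem 11.** *Let $J$ be positive definite.*

(a) *If $\Sigma^{-1}$ is tridiagonal and all correlations of neighbouring coordinates have modulus at most $\rho_*$, then $\nu_{L_1}\ge0$ and $\tau_N>1$ for every $N$.*

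(b) *If $\Sigma^{-1}$ is not tridiagonal, then $\mathbb P(\tau_N=1)>0$ for every $N\ge2$.*

(c) *If the correlation of two distinct coordinates exceeds $\rho_*$ in modulus, then $\mathbb P(\tau_N=1)>0$ for all large $N$.*

*Proof.* (a) Lemmas 1(c) and 2 give $\nu_\gamma\ge0$. For nonzero $p\in\mathcal P_{N-1}$ we have $\nu_\gamma(p^2)=\gamma(p^2)>0$, and hence $\nu_\gamma(p^2\ell_\theta)>0$.

For (b) and (c) it suffices to show that $\gamma$ is not safe. Indeed, indefiniteness is an open condition and $\theta_1$ has a positive density.

(b) Take a bypassed coordinate $j$, and let $g$ be the indicator of $\{\zeta\}$. The second identity of Lemma 1(b) shows that $\nu_\gamma$ does not vanish on $\{x_j=\zeta\}$. By Lemma 5, $\gamma$ is not safe.

(c) After a reflection, $\Sigma_{ij}>\rho_*$ for some $i\ne j$. Suppose that $\gamma$ is safe. By Lemma 4, for each $p\in\mathcal P_{N-1}$ the $(x_i,x_j)$-marginal of $p^2\nu_\gamma$ has a nonnegative convolution with a nondegenerate Gaussian. Sending the argument of this convolution to infinity shows that every vertex of the convex hull of the marginal's support has positive mass.

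For $p=1$, this forbids a negative mass at $(\xi_N,\xi_1)$. For $p=x_i-\xi_N$, it forbids one at $(\xi_{N-1},\xi_1)$. For large $N$ this contradicts Lemmas 1(a) and 2. ∎

Part (a) also shows that Theorem 10 needs a condition on $F$. If $F=0$, every prediction is $\mathcal N(0,Q)$. A non-diagonal $Q$ as in (a) then never causes a breakdown.

We now fix the measurement and let the order grow.

**Theorem 12.** *Suppose that one of the following holds.*

(i) *The coordinate $j$ is bypassed and $H=e_j^{\mathsf T}$.*

(ii) *The coordinate $j$ is bypassed, $J$ is positive definite, and $(J^{-1})_{jj}<\Sigma_{jj}$.*

(iii) *$H=e_i^{\mathsf T}$. Coordinate $i$ of $X_1$ has correlation $\sigma$ with $Y_1$ and correlation $\rho$ with another coordinate $j$, where $\rho^2\sigma^2>\rho_*$ and $|\rho|\ne\sigma$.*

*Then, for every value of $Y_1$, there is an $N_0$ such that $\tau_N=1$ for all $N\ge N_0$.*

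*Proof.* Write $\nu=\nu_\gamma$, and let $\ell$ be the likelihood. For all large $N$ we show that $\nu(\ell)>0$, and that $\nu(\ell p^2)<0$ for some $p\in\mathcal P_{N-1}$. In cases (i) and (iii), $\nu(\ell)=G_N(\ell)>0$.

*Case (i).* Take $i<j<l$ with $\gamma(z_iz_l)\neq0$. Rescale $z_i$ and $z_l$ to have unit variance and correlation $r>0$. Let $p=h_{N-2}(x_j)(z_i-z_l)$. By Lemma 1(b), equation (5) and the recurrence,

$$
\begin{aligned}
\nu(\ell p^2)&=2G_N(\ell h_{N-2}^2)-2r\,G_{N-1}(\ell h_{N-2}^2)\\
&=\frac2{N-1}\Bigl[\frac1N\sum_{h_N(\xi)=0}\xi^2\ell(\xi)-r\sum_{h_{N-1}(\xi)=0}\ell(\xi)\Bigr].
\end{aligned}\tag{13}
$$

The first term in the bracket is at most $\sup_x x^2\ell(x)<\infty$. The second sum tends to infinity, because by (6) the number of zeros in $[-1,1]$ does.

*Case (ii).* Choose $\lambda>1$ with $J-\lambda e_je_j^{\mathsf T}$ positive definite. Let $s$ be a polynomial to be chosen, and fix $m$ with $2m>\deg s$. Put $p=N^{1/4}h_{N-2m}(x_j)s$. Then $\ell p^2=f(x)g_N(x_j)$, where
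$$
f=e^{\lambda x_j^2/2}\ell s^2,\qquad g_N(x)=\sqrt N\,h_{N-2m}(x)^2e^{-\lambda x^2/2}.
$$
The function $f$ is a Schwartz function. The bound following (6) and Indritz's inequality give $g_N(x)\le Ce^{-cx^2}$ uniformly in $N$.

Put $g(x)=c_0^2e^{-(\lambda-1)x^2/2}$ and fix $a$. By (6), uniformly over the zeros of $h_{N-a}$, we have $g_N=o(1)$ if $a$ is even and $g_N=g+o(1)$ if $a$ is odd.

Extend each $A_i$ by zero to $L^2(\gamma)$. Polynomials are a core for multiplication by $x_i$, and $A_i\phi=x_i\phi$ for each polynomial $\phi$ once $N$ is large. Hence $u(A_i)\to u(x_i)$ strongly for every bounded continuous $u$ [4, Thms. VIII.20 and VIII.25]. With (8), it follows that
$$
g_N(A_j)\to\tfrac12\,g(x_j)(I-\mathcal R)\quad\text{strongly},
$$
where $\mathcal R$ fixes $x_j$ and changes the sign of every $z_i$.

Write $f(x)=\int\hat f(t)e^{\mathrm it^{\mathsf T}x}dt$ and apply (3). Dominated convergence gives
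$$
\nu(\ell p^2)\to\frac{c_0^2}2\int s^2\,d\mu,\qquad\mu=e^{x_j^2/2}\,\ell\,(\gamma-\gamma'),
$$
where $\gamma'$ is obtained from $\gamma$ by changing the signs of the $z_l$ with $l>j$. In the same way, $\nu(\ell)\to\gamma(\ell)>0$.

Since $j$ is bypassed, $\gamma$ and $\gamma'$ are different probability measures, so $\mu$ has a nonzero negative part. The measure $|\mu|$ has Gaussian tails, so polynomials are dense in $L^2(|\mu|)$. Choosing $s$ close to the indicator of the negative set of $\mu$ makes the limit negative.

*Case (iii).* We may assume $\rho>0$. Let $\eta$ be the standardised measurement, so that $\ell=M_\sigma(\cdot,\eta)$ up to a positive factor. Let $p(x_j)$ be the Lagrange polynomial of the node $\xi_b$. By Lemma 1(a),
$$
\nu(\ell p^2)=w_b\Gamma_b,\qquad\Gamma_b=G_N\bigl(\ell K_\rho(\cdot,\xi_b)\bigr)=(D_\rho\Lambda\ell)(\xi_b),
$$
where $D_\rho$ acts in the Hermite basis.

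Suppose that all $\Gamma_b\ge0$ for infinitely many $N$. By (6), along a subsequence and for some $\varphi$,
$$
N^{1/4}h_{N+m}(\eta)\to\chi_m:=c_0e^{\eta^2/4}\cos(\varphi-m\pi/2)\qquad(m\in\mathbb Z).
$$
The left side is bounded by $C(1+|m|)^{1/4}$ for $m\ge-N$.

Put $g_m=\Lambda h_{N+m}$, so that $g_0=0$ and $g_m=h_{N+m}$ for $m<0$. These polynomials satisfy $\sqrt{N+m+1}\,g_{m+1}=T_Ng_m-\sqrt{N+m}\,g_{m-1}$. For each $m\ge1$,

$$
g_m\in\operatorname{span}\{h_n:N-m\le n<N\},\qquad\|g_m+h_{N-m}\|\to0,\qquad\|g_m\|^2\le e(m+1).\tag{14}
$$

The first two claims follow by induction. For the third, $M_t(x,x)$ has nonnegative Taylor coefficients in $x$ when $0<t<1$. Hence $\sum_nt^nG_N(h_n^2)\le1/(1-t)$. Removing the terms $n<N$ gives $t^m\|g_m\|^2\le1/(1-t)$, and we take $t=m/(m+1)$.

We split $\Gamma_b=\Gamma_b^+-\Delta(\xi_b)$. If $\rho<\sigma$, take
$$
\Gamma_b^+=G_N\bigl(\ell M_\rho(\cdot,\xi_b)\bigr),\qquad\Delta=\sum_{m\ge1}\rho^{N+m}\langle\Lambda\ell,g_m\rangle\,g_m .
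$$
If $\sigma<\rho$, take
$$
\Gamma_b^+=M_{\rho\sigma}(\xi_b,\eta),\qquad\Delta=\sum_{m\ge1}\sigma^{N+m}h_{N+m}(\eta)\,(\rho^{N+m}-D_\rho)g_m .
$$
In both cases $\Gamma_b^+\le CNM_{\rho\sigma}(\xi_b,\eta)$. In the first case this follows from (7), because $e^{-x^2/2}\ell(x)M_\rho(x,\xi_b)$ is a Gaussian function of $x$ with fixed width and integral $\sqrt{2\pi}\,M_{\rho\sigma}(\xi_b,\eta)$.

Let $\epsilon_N=N^{-1/4}(\rho\sigma)^N$, and use $\Lambda\ell=\sum_{n\ge-N}\sigma^{N+n}h_{N+n}(\eta)g_n$. By (14), the $m$th term of $\Delta/\epsilon_N$ has norm at most a fixed polynomial in $m$ times $\min(\rho/\sigma,\sigma/\rho)^m$. Dominated convergence gives
$$
\Bigl\|\frac\Delta{\epsilon_N}-\sum_{m=1}^Nv_mh_{N-m}\Bigr\|\to0,\qquad
v_m=\begin{cases}\rho^m(\sigma^{-m}\chi_{-m}-\sigma^m\chi_m),&\rho<\sigma,\\ \sigma^m(\rho^{-m}-\rho^m)\chi_m,&\sigma<\rho.\end{cases}
$$
The $v_m$ decay geometrically. Also, $v_1$ and $v_2$ are nonzero multiples of $\sin\varphi$ and $\cos\varphi$, so they do not both vanish. Hence $\Psi=\sum_mv_mU_{m-1}$ is a nonzero analytic function on $[-1,1]$, where $U_n$ are the Chebyshev polynomials of the second kind.

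Put $t_b=\xi_b/(2\sqrt N)$. For fixed $m$, the recurrence gives $h_{N-m}(\xi_b)/h_{N-1}(\xi_b)=U_{m-1}(t_b)+o(1)$ uniformly in $b$. By (5) and the exactness of $G_N$,

$$
\frac1N\sum_{b=1}^N\Bigl|\sqrt{Nw_b}\,\Delta(\xi_b)/\epsilon_N-(-1)^{N-b}\Psi(t_b)\Bigr|^2\to0.\tag{15}
$$

Let $s=\rho^2\sigma^2>\rho_*$. By (2), there is $t_0\in(0,1)$ with $2t_0^2(1+s)/(1-s)>-\log s$. Choose a closed interval in $(t_0,1)$ on which $\Psi$ has no zero. It contains a positive proportion of the $t_b$, and the signs $(-1)^{N-b}$ alternate. By (15), for large $N$ some $b$ with $t_b>t_0$ satisfies $\sqrt{Nw_b}\,\Delta(\xi_b)\ge c\,\epsilon_N$.

For this $b$, (7) and Mehler's formula give
$$
\sqrt{Nw_b}\,\Gamma_b^+\le\exp\Bigl(-Nt_0^2\,\frac{1+s}{1-s}+O(\sqrt N)\Bigr)=o(\epsilon_N).
$$
Hence $\Gamma_b<0$, a contradiction. ∎

**Example 13.** The failure can occur at a small order and at the most likely measurement. Let $d=N=3$. Let $X_1$ be centred with unit variances, $\Sigma_{13}=1/2$ and $\Sigma_{12}=\Sigma_{23}=0$. Observe the second coordinate with unit noise variance, and let $Y_1=0$. The true posterior expectation of $x_2^2(x_1-x_3)^2$ is $1/2$. By (13), the filter returns
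$$
\frac{2e^{-3/2}-e^{-1/2}}{(2+e^{-3/2})/3}\approx-0.216 .
$$

## 5. Conclusions

For fully observed linear Gaussian models with invertible dynamics, the positive-definiteness assumption of [1] forces the model to be decoupled. On stable coupled models of this kind, the filter of every order $N\ge2$ stops almost surely. In the classes of Theorem 12, all sufficiently high orders stop at the first measurement. The transitions are Gaussian and the predictions are exact throughout. Therefore neither higher precision nor the Euler–Maruyama transition suggested in [1] removes the obstruction.

The results concern the quadrature (3) without modification. They do not exclude filters that use positive rules or repair the Gram matrix. We have not classified partially observed models, and we do not claim that the conditions of Theorem 12 are necessary. The two-dimensional experiment in [1] is nonlinear and is not covered by our theorems.

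## 6. Related works

The closest work is [1], which introduced the filter, noted the negative weights, and observed breakdowns numerically. Its quadrature builds on the matrix method of Sarmavuori and Särkkä [5]. Their later analysis [6] uses strong resolvent convergence, as we do in Theorem 12(ii). Degani, Schiff and Tannor [7] studied the noncommuting operators $A_j$ and related positive cubature to their commuting extensions. The weights (3) have the form of a Kirkwood–Dirac quasiprobability [8]. These works do not determine when a Bayesian update preserves positive definiteness.

Loss of positivity is familiar in other moment methods. Negative sigma-point weights can spoil a covariance matrix, which is one motivation for the cubature Kalman filter [9]. Validity conditions for moment closures are studied numerically in [10], and a singularity of closed moment equations is reported for a recent filter in [11]. We are not aware of an earlier classification, or an almost sure breakdown theorem, for the filter of [1].

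Two of our tools have close relatives. Identity (9) is a Christoffel–Darboux type formula for the truncated Mehler kernel. Lee and Riser [12, Prop. 2.3] give one that differentiates in space, whereas ours differentiates in the correlation. Lemma 9 is in the spirit of Nazarov's exponent-independent estimates for exponential polynomials [13]. We proved both in the form needed here and claim no novelty for either technique.
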